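\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\title{\bf Beyond the Cube Root:\\ The Optimal No-Trade Zone in Smooth Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\shalf}{{\textstyle\frac12}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\maketitle

\begin{abstract}
A trader who pays a proportional cost $\ve$ keeps a buffer around the costfree position. We locate the exactly optimal buffer for one asset, traded under a discounted mean--variance objective, whose drift and volatility depend smoothly on finitely many diffusive factors. An integrability condition is imposed, but neither monotonicity nor ellipticity. Where the costfree position has non-zero volatility, we prove that the edges have an asymptotic expansion to all orders in $\ve^{1/3}$, and we give three terms. The cube root is then shown to be the first of a sequence of laws: where the costfree position moves by order $t^{n/2}$ in a short time $t$, the width has exact order $\ve^{n/(n+2)}$. The approximation is uniform on compact sets on which $n$ is bounded. At a non-degenerate turning point the buffer is asymptotically one-sided and obeys a square-root law with an explicit constant.
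\end{abstract}

\section*{Introduction}

Following a moving target position is ruinous when every trade crosses a bid--offer spread. The remedy, familiar from the Merton problem \cite{DN,SS} and from option hedging \cite{WW}, is a no-trade (NT) zone around the target. On either side lies a discrete-trade (DT) zone, from which one moves at once to the nearer edge. The practical question is where the edges are.

Martin \& Sch\"oneborn \cite{MS} answered it for an instrument that follows a one-dimensional diffusion. Assuming a strategy of DT-NT-DT form and a target that is monotone in the price, they found two coupled equations for the edges. From these they extracted a width of order $\ve^{1/3}$ and a displacement of order $\ve^{2/3}$. They left three matters open: optimality among all strategies, models with several factors, and targets with turning points, where their method fails and their formula for the width gives zero.

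Much has been done since. For one factor, de Lataillade \& Chaouki \cite{LC} give more explicit equations in the Ornstein--Uhlenbeck (OU) case. Optimality of band strategies is proved, under monotonicity assumptions, in the closely related problem of reversible investment: see Federico \& Pham \cite{FP} for one factor, and Jeon, Kim, Park \& Reppen \cite{JKPR} for several. Martin \cite{M12,M14} obtained the multifactor width and displacement by a formal local reduction to one dimension, and Kallsen \& Muhle-Karbe \cite{KM} derived the width formally for general utilities.

The rigorous small-cost results known to us are of two kinds. For the Black--Scholes model, which reduces to an ordinary differential equation, the optimal boundaries themselves can be expanded \cite{JS,GGMS}. For general dynamics one has the leading-order loss of value, and strategies that attain it \cite{ST,CRT}; Autran \cite{Au} has recently found the loss for fractional targets. Results of the second kind do not say where the optimal boundary is at a given state. Nor do they resolve the states at which the target has no volatility, which are often excluded by hypothesis (see the discussion in \cite{PR}).

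In this paper we treat the optimal boundary itself, at every state of a smooth factor model satisfying the integrability condition (A) below. First we express each edge as a sup--inf of ratios (Theorem~\ref{t:exact}). For one non-degenerate factor this becomes a formula in ordinary integrals that needs no monotonicity.

Next we expand the edges to all orders, with error bounds, wherever the target has non-zero volatility (Theorem~\ref{t:series}). The first two terms prove Martin's formulae. The third, in this generality, appears to be new.

Finally we remove the assumption on the target's volatility (Theorem~\ref{t:uniform}). The exponent of the width is always one of $\frac13,\frac12,\frac35,\frac23,\dots$ or their limit $1$, and we say which. The constants are computed at turning points and for targets of finite variation (Corollary~\ref{c:explicit}). The exponents are the ones that the usual scaling argument \cite{Ro,Au} would suggest, and a one-sided square-root buffer was found in \cite{LC} in a different limit, that of a very large OU signal. We know of no earlier proof of these laws for the optimal boundary.

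Several of the techniques are borrowed. The link between singular control and stopping games is classical \cite{Ta}, and our proof of optimality is the level-by-level argument of Guo \& Tomecek \cite{GT}, also used in \cite{JKPR}. The ratio formula is a two-player analogue of the Gittins index and of the representation of Bank \& El Karoui \cite{BE}. Building sub- and supersolutions from a formal expansion is done in \cite{JS}, and for thin layers in double obstacle problems in \cite{CE}. What we add are two localisation estimates that act directly on the position of an edge, so that no regularity theory for the free boundary is needed. The proofs are in the Appendix.

\section*{Notational preliminaries; Costfree solution}

The factors $Z_t\in\R^d$ obey
\[
dZ_t=\beta(Z_t)\,dt+\Sigma(Z_t)\,dW_t,\qquad Z_0=z,
\]
where $W$ is an $m$-dimensional Brownian motion in a filtration satisfying the usual conditions. The matrix $\Sigma$ may be degenerate. The traded instrument $X$ has drift $\mu(Z_t)$ and volatility $\sigma(Z_t)>0$. The model of \cite{MS} is the case $Z=X$, with $d=m=1$, $\beta=\mu$ and $\Sigma=\sigma$.

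A strategy is any adapted, right-continuous position $\theta_t$ of locally finite variation, starting from a given $\theta_{0-}$. With risk appetite $G>0$ and discount rate $r>0$, the objective is\footnote{We take the costs of buying and selling to be equal. Costs $\ve_+$ and $\ve_-$ reduce to this case on integrating by parts: put $\ve=\shalf(\ve_++\ve_-)$ and subtract $\shalf r(\ve_+-\ve_-)$ from $\mu$.}
\begin{equation}\label{e:obj}
\ex\int_{[0,\infty)}e^{-rt}\Big[\Big(\mu(Z_t)\theta_t-\frac{\sigma(Z_t)^2\theta_t^2}{2G}\Big)dt-\ve\,|d\theta_t|\Big].
\end{equation}
Write
\[
k=\sigma^2/G,\qquad g=\mu/k,\qquad F(z,\theta)=k(z)\big(g(z)-\theta\big).
\]
The running reward is $\shalf kg^2-\shalf k(\theta-g)^2$. So $g$ is the costfree position, or target, and $F$ is the marginal reward. We assume the following throughout.

\begin{quote}
{\bf (A)} The functions $\beta,\Sigma,\mu,\sigma$ are $C^\infty$, the process $Z$ does not explode, and $z\mapsto\ex\int_0^\infty e^{-rt}\,[k(1+g^2)](Z_t)\,dt$ is finite and continuous.
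\end{quote}

Let $\LL$ be the generator of $Z$. Put $V_0=\LL$ and $V_i=\sum_j\Sigma_{ji}\partial_j$ for $1\le i\le m$, and define
\[
\Gamma(f_1,f_2)=\shalf\sum_{i=1}^m(V_if_1)(V_if_2),\qquad a=\Gamma(g,g),\qquad b=\LL g .
\]
Thus the target $g(Z_t)$ has drift $b$ and variance rate $2a$.

\section*{Effect of costs: Main results}

\subsection*{Marginal value of a position}

Consider a game over the marginal lot at position $\theta$. One player chooses a time $\tau$ to maximise, and the other a time $\zeta$ to minimise,
\begin{equation}\label{e:game}
J(\tau,\zeta)=\ex\Big[\int_0^{\tau\wedge\zeta}e^{-rt}F(Z_t,\theta)\,dt-\ve e^{-r\tau}\one_{\tau\le\zeta}+\ve e^{-r\zeta}\one_{\zeta<\tau}\Big].
\end{equation}
Both are stopping times of the augmented filtration of $W$. The game has a value $u(z,\theta)\in[-\ve,\ve]$, which is continuous, and non-increasing in $\theta$ (see Appendix). Set
\[
\theta_+(z)=\inf\{\theta:u(z,\theta)=-\ve\},\qquad \theta_-(z)=\sup\{\theta:u(z,\theta)=\ve\}.
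\]
Changing $\mu$ to $-\mu$ changes $\theta_\pm$ to $-\theta_\mp$, so formulae are needed only for $\theta_+$.

\subsection*{Optimal boundary equations}

In every sup--inf over stopping times below, $\tau$ and $\zeta$ are strictly positive, $\tau$ is bounded, and $\rho=\tau\wedge\zeta$.

When $d=m=1$ and $\Sigma>0$, take independent solutions $C_\pm$ of $(\LL-r)C=0$ and put
\[
\HH_x[f](y)=\int_x^y\frac{C_+(y)C_-(s)-C_-(y)C_+(s)}{\shalf\Sigma(s)^2\,(C_-C_+'-C_+C_-')(s)}\,f(s)\,ds .
\]
This is the solution of $(\LL-r)H=f$ with $H(x)=H'(x)=0$. We write $(x,y]$ for the points between $x$ and $y$, excluding $x$, whichever of the two is larger.

\begin{theorem}\label{t:exact}
Assume (A) and let $\ve>0$.
\begin{itemize}
\item[(i)] The edges are finite, and $\theta_-\le g-r\ve/k$, $\theta_+\ge g+r\ve/k$. Among all strategies, Markovian or not, (\ref{e:obj}) has a unique maximiser. It keeps $\theta_t$ in $[\theta_-(Z_t),\theta_+(Z_t)]$ and trades only as needed to do so.
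\item[(ii)] We have $\theta_+(z)=\sup_\tau\inf_\zeta R(\tau,\zeta)$, where
\begin{equation}\label{e:ratio}
R(\tau,\zeta)=\frac{\ex\big[\int_0^\rho e^{-rt}(\mu(Z_t)+r\ve)\,dt+2\ve e^{-r\zeta}\one_{\zeta<\tau}\big]}{\ex\int_0^\rho e^{-rt}k(Z_t)\,dt}.
\end{equation}
\item[(iii)] If $d=m=1$ and $\Sigma>0$, then
\begin{equation}\label{e:oned}
\theta_+(x)=\sup_{y\ne x}\,\min\left\{\frac{\HH_x[\mu+r\ve](y)}{\HH_x[k](y)},\ \inf_{y'\in(x,y]}\frac{\HH_x[\mu+r\ve](y')+2\ve}{\HH_x[k](y')}\right\}.
\end{equation}
\end{itemize}
\end{theorem}

Formula (\ref{e:oned}) gives the edge as a function of the price, and never inverts $g$. It is the solution by vertical slices that was asked for at the end of \cite{MS}.

\subsection*{Small transaction costs}

\begin{theorem}\label{t:series}
Assume (A). There are smooth functions $c_1,c_2,\dots$ on $\{a>0\}$ such that for every $N$, uniformly on compact subsets of $\{a>0\}$ as $\ve\to0$,
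\begin{equation}\label{e:series}
\theta_\pm=g+\sum_{j=1}^N c_j\,\big(\pm\ve^{1/3}\big)^j+O\big(\ve^{(N+1)/3}\big).
\end{equation}
They are found recursively by differentiation and algebraic operations alone. The first three are
\begin{gather}
c_1=\Big(\frac{3a}{k}\Big)^{1/3},\qquad c_2=\frac{b}{kc_1},\label{e:c12}\\
c_3=\frac{2r}{5k}+\frac{2\Gamma(g,c_2+\bar c)+b\bar c+\frac1{10}\LL(c_1^2)}{kc_1^2},
\qquad \bar c=\frac{bc_1^2-6c_1\Gamma(g,c_1)}{15a}.\label{e:c3}
\end{gather}
\end{theorem}

The odd terms make up the half-width and the even terms the displacement. For $Z=X$ we have $c_1=(3Gg'^2/2)^{1/3}$, which is the cube-root law of \cite{MS}. In that case $b=\mu g'+\shalf\sigma^2g''$. The displacement printed in \cite{MS} corresponds to the first of these two terms, so for a curved target $\ve^{2/3}Gg''/(2c_1)$ must be added to it. The formula in \cite{M12} contains the whole drift and agrees with (\ref{e:c12}).

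\subsection*{Where the cube root fails}

When $a(z)=0$ we must look further into the motion of the target. For a non-empty word $\alpha=(\alpha_1,\dots,\alpha_l)$ with letters in $\{0,\dots,m\}$, let $|\alpha|$ be its length with zeros counted twice. With $W^0_t=t$, define
\[
g_\alpha=V_{\alpha_1}\cdots V_{\alpha_l}\,g,\qquad
I_\alpha(t)=\int_{0<t_1<\dots<t_l<t}dW^{\alpha_1}_{t_1}\cdots dW^{\alpha_l}_{t_l}.
\]
The \emph{order} of a state $z$ is the least $|\alpha|$ for which $g_\alpha(z)\ne0$, or $\infty$ if there is none. Order one means $a(z)>0$. For a given $n$, the It\^o--Taylor polynomial of the target, and the associated scale, are
\[
P^z_t=\sum_{|\alpha|\le n}g_\alpha(z)I_\alpha(t),\qquad
\Delta(z,\ve)=\max_{|\alpha|\le n}\big(g_\alpha(z)^2\,\ve^{|\alpha|}\big)^{1/(|\alpha|+2)}.
\]
For any finite combination $P$ of the $I_\alpha$, and $c>0$, define the \emph{local edges}
\begin{equation}\label{e:local}
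B_+(P,c)=\sup_\tau\inf_\zeta\frac{\ex\big[\int_0^\rho P_t\,dt+2c\,\one_{\zeta<\tau}\big]}{\ex\rho},\qquad B_-(P,c)=-B_+(-P,c).
\end{equation}
This is (\ref{e:ratio}) with $r=0$, $k=1$, target $P$ and cost $c$.

\begin{theorem}\label{t:uniform}
Assume (A).
\begin{itemize}
\item[(i)] Let $K$ be a compact set of states of order at most $n<\infty$. Then, uniformly for $z\in K$ as $\ve\to0$,
\begin{equation}\label{e:uniform}
\theta_\pm(z)=g(z)+B_\pm\big(P^z,\ve/k(z)\big)+O\Big(\ve^{\frac{2}{(n+2)(n+3)}}\Delta(z,\ve)\Big).
\end{equation}
There is a constant $C$ such that $\Delta/C\le\theta_+-\theta_-\le C\Delta$ on $K$ for all small $\ve$.
\item[(ii)] At a state of order exactly $n$ we have $B_+(P^z,1)>B_-(P^z,1)$ and
\[
\theta_\pm(z)=g(z)+\big(B_\pm(P^z,1)+o(1)\big)\big(\ve/k(z)\big)^{n/(n+2)} .
\]
\item[(iii)] At a state of infinite order the width is at least $2r\ve/k$, and is $O(\ve^{1-\gamma})$ for every $\gamma>0$.
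\end{itemize}
\end{theorem}

In the commonest cases the local edges can be evaluated. We say that the NT zone at $z$ \emph{has shape} $[w_-,w_+]$ if $\theta_\pm(z)-g(z)=w_\pm+o(w_+-w_-)$ as $\ve\to0$.

\begin{corollary}\label{c:explicit}
Assume (A).
\begin{itemize}
\item[(a)] Let $Z=X$, and let $g^{(n)}(x)$ be the first non-zero derivative of $g$ at $x$. Put
\[
w=\Big(\frac{2(n+2)\ve G}{n}\Big)^{n/(n+2)}\Big(\frac{|g^{(n)}(x)|}{(n+1)!}\Big)^{2/(n+2)}.
\]
The shape is $[-w,w]$ if $n$ is odd. If $n$ is even, it is $[0,w]$ at a minimum and $[-w,0]$ at a maximum. For $n=2$ we have $w=(2\ve G|g''|/3)^{1/2}$.

\item[(b)] Let $Z=X$, and let $g'$ and $g''$ have no common zero in a compact set $K$. Put $\psi(y)=2\ve G/y^2+|p|y/3+qy^2/12$ and
\[
\Psi(p,q)=\begin{cases}\inf_{y>0}\psi(y),&q\ge0,\\[1mm]
\min\big\{p^2/(3|q|),\ \inf_{0<y\le2|p/q|}\psi(y)\big\},&q<0,\end{cases}
\]
with $\inf\emptyset=\infty$. Uniformly on $K$, with an error of $O(\ve^{1/10})$ times the width,
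\[
\theta_\pm\approx g\pm\Psi(g',\pm g'').
\]

\item[(c)] With any number of factors, suppose that $\nabla g(z)=0$ and that $Q=\Sigma^\top(D^2g)\Sigma$ is non-zero and semidefinite at $z$, with eigenvalues $q_i$. Let $\nu$ be the unique positive root of
\begin{equation}\label{e:nu}
\sum_{i=1}^m\sqrt{\nu^2+16|q_i|}=(m+4)\,\nu,
\end{equation}
and put $w=\nu(\ve/k)^{1/2}$. The shape is $[0,w]$ if $Q\ge0$, and $[-w,0]$ if $Q\le0$.

\item[(d)] With any number of factors, suppose that $a\equiv0$ near $z$ and $b(z)\ne0$. Put $w=2(\ve|b|/k)^{1/2}$. The shape is $[0,w]$ if $b>0$, and $[-w,0]$ if $b<0$.
\end{itemize}
\end{corollary}

The one-sidedness has a simple explanation. At a maximum the target can only fall in the short term, so an excess position should be sold at once. A shortfall is worth making up only if it will earn the cost of a round trip.

Part (b) joins the two laws. Its width is comparable to $\ve^{1/3}|g'|^{2/3}+\ve^{1/2}$, so the square root takes over within a distance of order $\ve^{1/4}$ of a turning point.

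\section*{Examples}

In each example the coefficients grow at most polynomially, and the moments of $Z_t$ are bounded in $t$, locally uniformly in $z$. So (A) holds.

First let $Z$ be a stable multivariate OU process, with $\mu$ linear, $\sigma$ constant and $a>0$. Then $a$ and $c_1$ are constant, and (\ref{e:c3}) reduces to
\[
kc_3=\frac{2r}{5}+\frac{4\Gamma(g,b)}{5a}+\frac{b^2}{15a}.
\]
For $dX=-\kappa X\,dt+\sigma\,dW$ the boundary is therefore
\begin{align*}
\frac{\theta_\pm}{G}={}&-\frac{\kappa x}{\sigma^2}\Big(1-\Big(\frac{2\kappa\ve^2}{3\sigma^2}\Big)^{1/3}\Big)\pm\Big(\frac{3\kappa^2\ve}{2\sigma^4}\Big)^{1/3}\\
&\pm\frac{2\ve}{5\sigma^2}\Big(r-2\kappa+\frac{\kappa^2x^2}{3\sigma^2}\Big)+O(\ve^{4/3}).
\end{align*}
The first line is the approximation in \cite{MS}. The second shows where the discount rate first enters.

Next take the local-volatility model of \cite{MS}, scaled as
\[
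dX=-\kappa X\,dt+\sigma_0(1+X^2)^\gamma\,dW .
\]
We take $\frac14<\gamma<\frac12$, which lies in the range left open there. The target has a minimum at $x_*=(4\gamma-1)^{-1/2}$. The exact boundary is (\ref{e:oned}), and the shape at $x_*$ is $[0,w]$ with
\[
w=\frac{2G}{\sigma_0}\Big(\frac{\kappa\ve}{3}\Big)^{1/2}(4\gamma-1)^{1/4}\Big(1-\frac1{4\gamma}\Big)^{\gamma+1/2}.
\]

Lastly, smooth a signal before using it. Let $Z_2$ be OU, let $dZ_1=\kappa(Z_2-Z_1)\,dt$, and take $g=Z_1$ with $k$ constant. The cube-root formula gives zero everywhere. By (d), the width is asymptotic to $2(\ve\kappa|z_2-z_1|/k)^{1/2}$ off the diagonal. States on the diagonal have order three, so there the width has exact order $\ve^{3/5}$.

\section*{Conclusions}

For one asset in a smooth factor model satisfying (A), we have found the exponent of the optimal buffer width at every state, and the leading term at every state of finite order. Where the target has non-zero volatility, we have the whole asymptotic series.

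We have not shown that the series converges, and we do not claim that the error exponent in (\ref{e:uniform}) is sharp. At a saddle point of the target with $Q\ne0$, Theorem~\ref{t:uniform} gives the square-root law, but we have no closed form for the constants.

\section*{Appendix}

\subsection*{Note on the game}

We use the following theorem of Ekstr\"om \& Peskir \cite{EP}. Take a strong Markov process with continuous paths. Take continuous payoffs $G_1\le G_3\le G_2$, paid respectively when the maximiser stops first, at a tie, and when the minimiser stops first. Suppose that their absolute values have integrable suprema along the path, and that $G_1$ and $G_2$ have the same limit at infinite time. Then the game has a value, and the first entry times into the sets where the value equals $G_1$ and $G_2$ form a saddle point.

Apply this to $(t,W_t,Z_t,y_t)$, where $dy_t=e^{-rt}F(Z_t,\theta)\,dt$, with $G_1=G_3=y-\ve e^{-rt}$ and $G_2=y+\ve e^{-rt}$. The integrability follows from (A). So $u$ exists, and the entry times $\tau^*$ into $\{u=-\ve\}$ and $\zeta^*$ into $\{u=\ve\}$ form a saddle point.

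Clearly $u$ is non-increasing in $\theta$. Writing $Z^z$ for the solution started at $z$, we also have
\[
|u(z,\theta)-u(z',\theta')|\le\ex\int_0^\infty e^{-rt}\big|F(Z^z_t,\theta)-F(Z^{z'}_t,\theta')\big|\,dt .
\]
As $z'\to z$, $Z^{z'}_t\to Z^z_t$ in probability. Moreover $|F|\le(1+|\theta|)k(1+g^2)$, and the integral of this bound is continuous by (A). The generalised dominated convergence theorem shows that $u$ is continuous. Hence $\theta_+$ is lower semicontinuous and $\theta_-$ is upper semicontinuous.

Put
\[
Y_t=e^{-rt}u(Z_t,\theta)+\int_0^te^{-rs}F(Z_s,\theta)\,ds .
\]
Let the maximiser, playing against $\zeta^*$, wait until $t\wedge\zeta^*$ and then stop on entering $\{u=-\ve\}$. The saddle inequality and the strong Markov property give $\ex Y_{t\wedge\zeta^*}\le Y_0$. Likewise $\ex Y_{t\wedge\tau^*}\ge Y_0$. These hold for all $z$ and $t$, and $Z$ is strong Markov in the trader's filtration. So in that filtration, starting from any stopping time,
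\begin{equation}\label{e:mart}
\begin{array}{l}
Y\text{ is a supermartingale until }u\text{ next equals }\ve,\\
Y\text{ is a submartingale until }u\text{ next equals }-\ve .
\end{array}
\end{equation}

By optional stopping, (\ref{e:mart}) shows that the value is still $u$ if a tie pays $+\ve$ instead of $-\ve$. Exchanging the players, we see that changing the sign of $\mu$ changes $u(z,\theta)$ to $-u(z,-\theta)$. This is the symmetry between the two edges.

\subsection*{Note on the optimal boundary equations}

\emph{Proof of Theorem~\ref{t:exact}(ii).} Since $1-e^{-r\rho}=\int_0^\rho re^{-rt}dt$,
\begin{equation}\label{e:JR}
J(\tau,\zeta)+\ve=\big(R(\tau,\zeta)-\theta\big)\,\ex\int_0^\rho e^{-rt}k(Z_t)\,dt .
\end{equation}
If $\theta>\theta_+(z)$, then $\zeta^*>0$ and $J(\tau,\zeta^*)\le-\ve$ for all $\tau$. So $\sup\inf R\le\theta$.

If $\theta<\theta_+(z)$, then $\tau^*>0$ and $J(\tau^*,\zeta)\ge u(z,\theta)>-\ve$ for all $\zeta$. By (A), $J(\tau^*\wedge t,\zeta)\to J(\tau^*,\zeta)$ uniformly in $\zeta$ as $t\to\infty$. So $\sup\inf R\ge\theta$. \qed

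\medskip
The next lemma locates an edge by means of a test function. It also covers the local problem (\ref{e:local}) when $P_t$ is a polynomial in $W_t$. In that case take $Z$ to be a constant multiple of $W$, $z=0$, $r=0$, $k=1$ and $\ve=c$, and read $B_+$ for $\theta_+$.

\begin{lemma}\label{l:barrier}
Let $O$ be an open set containing $z$. Let $\phi:\bar O\to[-\ve,\ve]$ be continuous, with locally Lipschitz gradient in $O$.
\begin{itemize}
\item[(i)] If $(\LL-r)\phi+F(\cdot,\theta)\le0$ a.e.\ in $O$, $\phi=\ve$ on $\partial O$, and $\phi(z)=-\ve$, then $\theta_+(z)\le\theta$.
\item[(ii)] If $(\LL-r)\phi+F(\cdot,\theta)\ge0$ a.e.\ in $O$, $\phi=-\ve$ on $\partial O$, and $\phi(z)>-\ve$, then $\theta_+(z)\ge\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $T_O$ be the exit time from $O$. For a bounded stopping time $\rho\le T_O$, we claim that
\[
\ex\Big[e^{-r\rho}\phi(Z_\rho)+\int_0^\rho e^{-rt}F(Z_t,\theta)\,dt\Big]
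\]
is at most $\phi(z)$ in case (i), and at least $\phi(z)$ in case (ii). Indeed, the second derivatives of $\phi$ are locally bounded and the coefficients are continuous. So mollifications of $\phi$ satisfy the differential inequality up to an error that vanishes uniformly on compact subsets of $O$. Apply It\^o's formula to them, pass to the limit, and exhaust $O$ by dominated convergence. No ellipticity is used.

In case (i) it follows that $J(\tau,T_O)\le-\ve$ for all bounded $\tau$, and we conclude by (\ref{e:JR}).

In case (ii) take $\tau=T_O\wedge t$. For all $\zeta$ we get
\[
J(\tau,\zeta)+\ve\ge\phi(z)+\ve-2\ve e^{-rt}\,\pr(\rho=t).
\]
If $r>0$, this is positive for large $t$. If $r=0$ and $k=1$, it is at least $-2\ve\,\ex\rho/t$, so $R\ge\theta-2\ve/t$; now let $t\to\infty$.
\end{proof}

Part (i) of the lemma, with $\phi=-\ve+2\ve|\cdot-z|^2$ on the unit ball about $z$ and $\theta$ large, shows that $\theta_+<\infty$. If $\tau$ is no later than the exit time from a small ball about $z$, then $R$ is at least the minimum of $g+r\ve/k$ on that ball. Shrinking the ball gives $\theta_+\ge g+r\ve/k$. The bounds for $\theta_-$ follow by symmetry.

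\medskip\noindent
\emph{Proof of Theorem~\ref{t:exact}(iii).} As a function of $y$, the kernel of $\HH_x$ solves the homogeneous equation and has a zero with positive slope at $y=s$. By the maximum principle it has the sign of $y-s$. Hence $\HH_x[k](y)>0$ for $y\ne x$. The function
\[
\phi=-\ve+\theta\,\HH_x[k]-\HH_x[\mu+r\ve]
\]
solves $(\LL-r)\phi+F=0$, with $\phi(x)=-\ve$ and $\phi'(x)=0$.

Suppose that $\theta$ exceeds the right side of (\ref{e:oned}). For each $y\ne x$, either $\phi(y)>-\ve$, or $\phi>\ve$ somewhere in $(x,y]$. So $\phi\ge-\ve$ on the component of $\{\phi<\ve\}$ containing $x$, and Lemma~\ref{l:barrier}(i) applies there.

Suppose instead that $\theta$ is less than the right side. Then there is a $y$, say $y>x$, with $\phi(y)<-\ve$ and $\phi<\ve$ on $[x,y]$. Add a homogeneous solution that vanishes at $x$ and has a small positive slope there. Now $\phi<-\ve$ also at some $y_0$ just to the left of $x$, and $\phi<\ve$ on $[y_0,y]$. Add a further homogeneous solution, positive at $x$ and small enough to preserve these strict inequalities. Lemma~\ref{l:barrier}(ii) applies on the component of $\{\phi>-\ve\}$ containing $x$. \qed

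\medskip
This proof used only the lemma, so (\ref{e:oned}) holds for the one-dimensional polynomial local problems too.

\subsection*{Optimality among all strategies}

We complete the proof of Theorem~\ref{t:exact}(i), starting with the construction of the band strategy $\theta^*$. Let $t_0=0$, and let $t_{i+1}$ be the first $t>t_i$ at which $|g(Z_t)-g(Z_{t_i})|\ge r\ve/k(Z_t)$. By continuity $t_i\uparrow\infty$. For $t_i\le t<t_{i+1}$, let $\theta^*_t$ be the point nearest to $\theta^*_{t_i-}$ in
\[
\Big[\max_{t_i\le s\le t}\theta_-(Z_s),\ \min_{t_i\le s\le t}\theta_+(Z_s)\Big].
\]
This interval contains $g(Z_{t_i})$. So $\theta^*$ is adapted, stays in the band, and is monotone on each $[t_i,t_{i+1})$. By semicontinuity of the edges it is right-continuous. For the same reason it crosses a level $\lambda$ upwards only when $\theta_-(Z_t)\ge\lambda$, that is, when $u(Z_t,\lambda)=\ve$. It crosses downwards only when $u(Z_t,\lambda)=-\ve$.

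Maximising (\ref{e:obj}) is the same as minimising the loss
\[
\ex\int e^{-rt}\big[\shalf k(\theta_t-g)^2dt+\ve|d\theta_t|\big].
\]
A path of finite variation meets or crosses almost every level $\lambda$ only finitely often in bounded time. Let $\iota_t$ be the right-continuous version of $\one_{\theta_t>\lambda}$. By the coarea formula and Tonelli's theorem, the loss equals $\int\ell_\lambda(\theta)\,d\lambda$, where
\[
\ell_\lambda(\theta)=\ex\int e^{-rt}\big[(F^+-\iota_tF)(Z_t,\lambda)\,dt+\ve|d\iota_t|\big]\ge0 .
\]
It is enough to prove $\ell_\lambda(\theta^*)\le\ell_\lambda(\theta)$ for almost every $\lambda$.

Take $Y$ at level $\lambda$. Alternate visits to $\{u=\ve\}$ and $\{u=-\ve\}$ cannot accumulate, so by (\ref{e:mart}) $Y$ is a continuous semimartingale. Applying (\ref{e:mart}) from each rational time shows that its finite-variation part is non-decreasing on $\{u>-\ve\}$ and non-increasing on $\{u<\ve\}$.

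Put $D=\iota^*-\iota$. Apart from countably many times, $D_t=1$ implies $\lambda<\theta^*_t\le\theta_+(Z_t)$, and hence $u>-\ve$. Likewise $D_t=-1$ implies $u<\ve$. Therefore $\int D_{t-}dY_t$ is a local submartingale. Integrating by parts, with $D_{0-}=0$,
\[
\int_0^TD_{t-}\,dY_t=e^{-rT}u(Z_T,\lambda)D_T-\int_{[0,T]}e^{-rt}u\,dD_t+\int_0^Te^{-rt}D_tF\,dt .
\]
Here $u\,d\iota^*=\ve|d\iota^*|$, while $u\,d\iota\le\ve|d\iota|$. Taking expectations along a localising sequence $T\uparrow\infty$ gives $\ell_\lambda(\theta^*)\le\ell_\lambda(\theta)$.

The minimal loss is finite, because never trading has finite loss by (A). Uniqueness follows from strict convexity and right-continuity. \qed

\subsection*{Limit of small transaction costs}

Here we prove Theorem~\ref{t:series}. Put $\delta=\ve^{1/3}$.

\medskip\noindent{\bf The formal series.} We seek an approximation to $u$ of the form
\[
\phi(z,\theta)=\delta^3U(\xi,z),\qquad \xi=\frac{\theta-g(z)-\delta\eta(z)}{\delta\omega(z)}\in[-1,1],
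\]
where $\omega=c_1+\sum_{j\ge1}\delta^j\omega_j$, $\eta=\sum_{j\ge1}\delta^j\eta_j$ and
\[
U=\shalf(\xi^3-3\xi)+(1-\xi^2)^2\sum_{j\ge1}\delta^jU_j(\xi,z).
\]
Each $U_j$ is to be a polynomial in $\xi$. Thus $U=\mp1$ and $U_\xi=0$ at $\xi=\pm1$, for all $z$.

At fixed $\theta$, the operator $\delta\partial_i$ acts on functions of $(\xi,z)$ as
\[
\delta\partial_i-\omega^{-1}\big(\partial_ig+\delta\,\partial_i\eta+\delta\xi\,\partial_i\omega\big)\partial_\xi .
\]
Therefore
\begin{equation}\label{e:resid}
\delta^{-1}\big[(\LL-r)\phi+F\big]=\frac{a}{\omega^2}U_{\xi\xi}-k(\eta+\omega\xi)+\delta\mathcal{N},
\end{equation}
where $\mathcal N$ is a polynomial, with coefficients smooth in $z$, in $\delta,\xi,1/\omega$ and in $U,\eta,\omega$ and their derivatives.

The term of order zero vanishes because $kc_1^3=3a$. For $j\ge1$, the term of order $j$ vanishes if
\begin{equation}\label{e:rec}
\frac{a}{c_1^2}\,\partial_\xi^2\big[(1-\xi^2)^2U_j\big]-k\eta_j-3k\omega_j\xi=f_j ,
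\end{equation}
where $f_j$ is a polynomial in $\xi$ determined by the earlier terms. Now $\partial_\xi^2[(1-\xi^2)^2\xi^l]$ has degree exactly $l+2$. These polynomials, for $l\ge0$, form a basis together with $1$ and $\xi$. So (\ref{e:rec}) has a unique solution $(U_j,\eta_j,\omega_j)$, and it is smooth on $\{a>0\}$.

The substitution $(\delta,\xi,U,\eta)\mapsto(-\delta,-\xi,-U,-\eta)$ preserves both $\phi$ and the form of the series. By uniqueness, $\omega$ is even in $\delta$ and $\eta$ is odd. The formal edges $g+\delta\eta\pm\delta\omega$ thus have the form (\ref{e:series}), with $c_{2j}=\eta_{2j-1}$ and $c_{2j+1}=\omega_{2j}$.

\medskip\noindent{\bf The approximate solution.} Fix $N\ge2$ and truncate $U,\eta,\omega$ after $\delta^N$. Extend $\phi$ by $-\ve$ for $\xi>1$ and by $\ve$ for $\xi<-1$. Work on a compact subset $K'$ of $\{a>0\}$ that contains the balls of some radius $\varrho$ about all points of the given compact set. Constants below are uniform on $K'$ and in $\theta$, and $\delta$ is small.

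The function $\phi$ has a Lipschitz gradient in $z$. It takes values in $[-\ve,\ve]$, because $U_\xi=-(1-\xi^2)(\frac32+O(\delta))$. Its residual $E=(\LL-r)\phi+F$ satisfies
\begin{equation}\label{e:E}
|E|\le C\delta^{N+2}\quad(|\xi|<1),\qquad \pm E\le-\shalf k|\theta-g|\quad(\pm\xi>1).
\end{equation}
The first bound follows from (\ref{e:resid}). For the second, note that $\pm E=r\ve-k|\theta-g|$ and $|\theta-g|\ge\delta/C$ there. The sets $\{\xi=\pm1\}$ are null, since $\nabla\xi\ne0$.

\medskip\noindent{\bf Localisation.} Fix $z_0$ in the given compact set. Put $s=|z-z_0|/\varrho$ and $M=2\max_{K'}c_1$, and on the ball $s\le1$ define
\[
\chi(z)=2\ve\,s^{2N+2}\Big(2+\cos\frac{\theta-g(z)}{M\delta}\Big).
\]
Then $\chi\ge0$, $\chi(z_0)=0$, and $\chi\ge2\ve$ when $s=1$.

The region $|\theta-g|\le M\delta$ contains $\{|\xi|\le1\}$. There the cosine is at least $\frac12$, so
\[
\LL\chi\le\ve s^{2N}\Big(-\frac{s^2}{C\delta^2}+\frac{Cs}{\delta}+C\Big)\le C'\ve\,\delta^{2N}.
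\]
The last step holds because the bracket is bounded above, and is negative unless $s=O(\delta)$.

In the region $|\theta-g|>M\delta$ we use $a\le kM^3/24$ to get
\[
\LL\chi\le\frac{2a\delta}{M^2}+C\delta^2\le\tfrac14k|\theta-g| .
\]
Combining these with (\ref{e:E}), we find a constant $C_1$ such that, almost everywhere in the ball,
\begin{align*}
(\LL-r)(\phi+\chi)+F(\cdot,\theta+C_1\delta^{N+2})&\le0\qquad\text{where }\xi>-1,\\
(\LL-r)(\phi-\chi)+F(\cdot,\theta-C_1\delta^{N+2})&\ge0\qquad\text{where }\xi<1 .
\end{align*}

Choose $\theta$ so that $\xi=1$ at $z_0$, and let $O=\{s<1,\ \phi+\chi<\ve\}$. Then $\xi>-1$ in $O$, and $\phi+\chi=\ve$ on $\partial O$. Lemma~\ref{l:barrier}(i) gives $\theta_+(z_0)\le\theta+C_1\delta^{N+2}$.

Next choose $\theta$ so that $|\xi|<1$ at $z_0$, and let $O=\{s<1,\ \phi-\chi>-\ve\}$. Then $\xi<1$ in $O$, and Lemma~\ref{l:barrier}(ii) gives $\theta_+(z_0)\ge\theta-C_1\delta^{N+2}$. Letting $\xi\uparrow1$ at $z_0$, we conclude that
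\[
|\theta_+-(g+\delta\eta+\delta\omega)|\le C_1\delta^{N+2}.
\]
The same argument, applied to $-\mu$ and $-\phi(z,-\theta)$, deals with $\theta_-$. As $N$ is arbitrary, (\ref{e:series}) follows.

\medskip\noindent{\bf The coefficients.} For $j=1$ the chain rule gives
\[
c_1^2f_1=-6\Gamma(g,c_1)\xi^2-\tfrac32\big(bc_1-2\Gamma(g,c_1)\big)(1-\xi^2).
\]
Hence $U_1=(bc_1-6\Gamma(g,c_1))/(8a)$ and $c_2=\eta_1=b/(kc_1)$.

For $c_3$ it is quicker to take a moment. Write $w=\delta\omega$ and $\bar\theta=g+\delta\eta$. The function $-\partial_\theta\phi/(2\ve)$ is a probability density on $[\bar\theta-w,\bar\theta+w]$; let $p(z)$ and $v(z)$ be its mean and variance. Integration by parts gives, for any constant $\theta_0$,
\begin{gather*}
\int(\theta-\theta_0)\,\LL\phi\,d\theta=\ve\,\LL\big[v+(p-\theta_0)^2\big],\\
\int_{\bar\theta-w}^{\bar\theta+w}(\theta-\bar\theta)\,\phi\,d\theta=\ve\big[v+(p-\bar\theta)^2-w^2\big].
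\end{gather*}
Multiply $E$ by $\theta-\bar\theta$ and integrate over $|\xi|<1$. By (\ref{e:E}),
\[
\frac{kw^3}{3\ve}=\Gamma(p,p)+(p-\bar\theta)\LL p+\shalf\LL v+\shalf r\big(w^2-v-(p-\bar\theta)^2\big)+O(\delta^3).
\]
Here $p$ and $v$ are polynomials in $\delta$ with smooth coefficients, and
\[
p-\bar\theta=\shalf w\int_{-1}^1U\,d\xi=\tfrac8{15}c_1U_1\delta^2+O(\delta^3),\qquad v=\tfrac15c_1^2\delta^2+O(\delta^3).
\]
Since $\frac8{15}c_1U_1=\bar c$, the terms in $\delta^2$ give
\[
kc_1^2c_3=2\Gamma(g,c_2+\bar c)+b\bar c+\tfrac1{10}\LL(c_1^2)+\tfrac25rc_1^2,
\]
which is (\ref{e:c3}). \qed

\subsection*{Basic properties of the local edges}

For a stopping time $0<\rho\le h$, where $h$ is a constant, and an adapted process $f$, write
\[
\langle f\rangle=\frac{\ex\int_0^\rho f_t\,dt}{\ex\rho},\qquad \|f\|=\langle f^2\rangle^{1/2}.
\]
The It\^o isometry and the Cauchy--Schwarz inequality give
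\begin{equation}\label{e:norm}
\Big\|\int_0^\cdot f\,dW^i\Big\|\le h^{1/2}\|f\|\quad(i\ge1),\qquad \Big\|\int_0^\cdot f\,dt\Big\|\le h\|f\| .
\end{equation}
These bounds hold however small $\rho$ is. For $P=\sum_{|\alpha|\le n}p_\alpha I_\alpha$ they yield
\begin{equation}\label{e:S}
|\langle P\rangle|\le\|P\|\le S(h):=\sum_{|\alpha|\le n}|p_\alpha|\,h^{|\alpha|/2}.
\end{equation}

\begin{lemma}\label{l:local}
\begin{itemize}
\item[(i)] $0\le\pm B_\pm(P,c)\le S(1)+2c$. If $P\le0$, then $B_+(P,c)=0$.
\item[(ii)] For $h,s>0$ we have $B_\pm(P,c)=s\,B_\pm\big(\tilde P,c/(sh)\big)$, where $\tilde P$ has coefficients $p_\alpha h^{|\alpha|/2}/s$.
\item[(iii)] For fixed $n$ and $c_0>0$, the difference $B_+-B_-$ is bounded away from zero over $\max_\alpha|p_\alpha|=1$, $c\ge c_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Taking $\tau=h$ gives $B_+\ge-S(h)$, and we let $h\to0$. Taking $\zeta=1$ gives the upper bound, because $\pr(\tau>1)\le\ex\rho$. Taking $\zeta=\infty$ gives the last claim.

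(ii) This is Brownian scaling of time by $h$, together with homogeneity of (\ref{e:local}) in $(P,c)$.

(iii) The difference is non-decreasing in $c$, so fix $c=c_0$. For each bounded $\tau$, the infimum in (\ref{e:local}) is Lipschitz in the coefficients, by (\ref{e:S}). So $B_+-B_-$ is lower semicontinuous. By compactness it suffices to prove that it is positive for each non-zero set of coefficients.

Let $\Pi_t=\int_0^tP_s\,ds$ and $T=1\wedge\inf\{t:|\Pi_t|\ge c\}$. For $\tau\le T$ and any $\zeta$,
\[
\Pi_{\tau\wedge\zeta}+2c\,\one_{\zeta<\tau}\ge\Pi_\tau .
\]
Thus $\ex\Pi_\tau>0$ implies $B_+\ge\ex\Pi_\tau>0$. Similarly $\ex\Pi_\tau<0$ implies $B_-<0$.

If both edges vanish, then $\Pi$ stopped at $T$ is therefore a continuous martingale of finite variation, and so is zero. This forces $T=1$ and $P\equiv0$ on $[0,1]$. By uniqueness of the It\^o decomposition and induction on the length of the words, every $p_\alpha$ is zero.
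\end{proof}

\subsection*{Reduction to the local problem}

Here we prove Theorem~\ref{t:uniform}. Fix any $n\ge1$ and any compact set $K$. For $z\in K$ put $P=P^z$ and $c=\ve/k(z)$. We claim that there are $h_0,C>0$ such that for all $z\in K$, $\ve\le1$ and $h\le h_0$,
\begin{equation}\label{e:master}
\big|\theta_\pm(z)-g(z)-B_\pm(P,c)\big|\le C\Big(\frac{\ve}{h}+h^{(n+1)/2}+h^{1/2}S(h)\Big).
\end{equation}
By symmetry we need only treat the upper edge. Denote the ratio in (\ref{e:local}) by $R^0(\tau,\zeta)$.

\medskip\noindent{\bf Shortening the horizon.} Let $T$ be the smaller of $h\le1$ and the exit time of $Z$ from the unit ball about $z$. For any stopping time $\rho\le T$,
\[
\pr(\rho=T)\le\ex\rho/h+\ex|Z_\rho-z|^2\le C\,\ex\rho/h .
\]
The pairs $(\tau\wedge T,\zeta)$ and $(\tau,\zeta\wedge T)$ have the same $\rho$. Their terminal payments differ only on $\{\rho=T\}$. Since $e^{-rt}k(Z_t)$ is bounded below on $[0,T]$,
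\[
R(\tau\wedge T,\zeta)\ge R(\tau,\zeta\wedge T)-C\ve/h .
\]
The same holds for $R^0$. So restricting to $\tau\le T$ changes each sup--inf by at most $C\ve/h$.

\medskip\noindent{\bf Freezing the coefficients.} Now let $\tau\le T$, and put
\[
f_t=g(Z_t)-g(z),\qquad \tilde k_t=e^{-rt}k(Z_t)/k(z),\qquad \pi=2c\,\pr(\zeta<\tau)/\ex\rho .
\]
Then
\[
R^0=\langle P\rangle+\pi,\qquad R-g(z)=\frac{\langle\tilde kf\rangle+O(\ve)+\pi\,(1+O(h))}{\langle\tilde k\rangle}.
\]
Repeated use of It\^o's formula (the It\^o--Taylor expansion, \cite[Ch.~5]{KP}) writes $f-P$ as a finite sum of iterated integrals with $|\alpha|\ge n+1$. Their innermost integrands $g_\alpha(Z_t)$ are bounded on $[0,T]$. By (\ref{e:norm}),
\[
\|f-P\|\le Ch^{(n+1)/2},\qquad\text{and similarly}\qquad\|\tilde k-1\|\le Ch^{1/2}.
\]
Also $\tilde k$ is bounded above and away from zero on $[0,T]$, and $\pi\le|R^0|+S(h)$. Writing $\tilde kf=P+(\tilde k-1)P+\tilde k(f-P)$, we obtain
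\[
|R-g(z)-R^0|\le C\big(\ve+h^{(n+1)/2}+h^{1/2}S(h)\big)+Ch^{1/2}|R^0| .
\]
For small $h$ the maps $x\mapsto x\pm Ch^{1/2}|x|$ are continuous and increasing, so they commute with sup--inf. The restricted sup--inf of $R^0$ lies in $[-S(h),S(h)]$: use $\pi\ge0$ for the lower bound, and $\zeta=\infty$ for the upper. This proves (\ref{e:master}).

The proof is unaffected if $P$ is altered by a combination of iterated integrals of norm $O(h^{1/2}S(h))$. We use this remark once below.

\medskip\noindent{\bf Choosing the horizon.} Suppose that all states in $K$ have order at most $n$. By compactness $\Delta\ge\ve^{n/(n+2)}/C$. Put $h_*=\ve/\Delta$. Then
\[
h_*\le C\ve^{2/(n+2)},\qquad h_*^{n/2}\le C\Delta,\qquad \max_{|\alpha|\le n}|g_\alpha(z)|\,h_*^{|\alpha|/2}=\Delta ,
\]
the last by the definition of $\Delta$. With $h=\Lambda h_*$ and $\Lambda\ge1$, the right side of (\ref{e:master}) is at most
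\[
C\Delta\big(\Lambda^{-1}+\Lambda^{(n+1)/2}h_*^{1/2}\big).
\]
Take $\Lambda=h_*^{-1/(n+3)}$. Then $h\to0$ uniformly, and we get (\ref{e:uniform}).

By Lemma~\ref{l:local}(ii), $B_\pm(P,c)=\Delta\,B_\pm(\tilde P,1/k(z))$, where the largest coefficient of $\tilde P$ has modulus one. Parts (i) and (iii) of that lemma now give the two-sided bound on the width. This proves Theorem~\ref{t:uniform}(i).

For (ii), take $K=\{z\}$. Every term of $P^z$ has $|\alpha|=n$, so Lemma~\ref{l:local}(ii) gives $B_\pm(P^z,c)=c^{n/(n+2)}B_\pm(P^z,1)$.

For (iii), $P^z=0$ for every $n$. Taking $h=\ve^{2/(n+3)}$ in (\ref{e:master}) bounds the width by $O(\ve^{(n+1)/(n+3)})$. The lower bound is in Theorem~\ref{t:exact}. \qed

\subsection*{Notes on the explicit cases}

It remains to prove Corollary~\ref{c:explicit} by evaluating the local edges, with $c=\ve/k$.

\medskip\noindent{\bf Parts (a) and (b).} In (a), the terms with $|\alpha|\le n$ involve only the $n$th derivative of $g$, because the lower ones vanish. They are therefore the same as for a driftless price with frozen volatility $\sigma=\sigma(x)$. Hence $P^x_t=g^{(n)}(x)(\sigma W_t)^n/n!$.

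In (b), every state of $K$ has order at most two, and
\[
P^x_t=g'\sigma W_t+\shalf g''\sigma^2W_t^2+g'\big(\mu t+\sigma\sigma'I_{(1,1)}(t)\big).
\]
The last term has norm $O(|g'|h)=O(h^{1/2}S(h))$. By the remark after the proof of (\ref{e:master}), it may be dropped from (\ref{e:uniform}), whose error exponent is $\frac1{10}$ for $n=2$.

In both cases we may thus take $P_t=\sum_{j=1}^ng^{(j)}(\sigma W_t)^j/j!$. Formula (\ref{e:oned}), for the generator $\shalf\sigma^2\partial_y^2$ and $r=0$, becomes
\[
B_+=\sup_{y\ne0}\,\min\Big\{\bar P(y),\ \inf_{y'\in(0,y]}\Big(\bar P(y')+\frac{2\ve G}{y'^2}\Big)\Big\},\qquad
\bar P(y)=\sum_{j=1}^n\frac{2g^{(j)}y^j}{(j+2)!}.
\]
Suppose that on $y>0$ the function $\bar P$ increases up to some $y_0\in(0,\infty]$ and decreases afterwards. Then the supremum over $y>0$ is
\[
\min\Big\{\bar P(y_0),\ \inf_{0<y\le y_0}\big(\bar P(y)+2\ve G/y^2\big)\Big\}.
\]
Indeed, this value is approached as $y\to y_0$. For $y>y_0$ neither entry of the minimum is larger. For $y<y_0$, use $\bar P(y)\le\bar P(y')$ for $y\le y'\le y_0$.

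A half-line on which $\bar P\le0$ contributes zero. In (a), minimising $2|g^{(n)}|y^n/(n+2)!+2\ve G/y^2$ gives $w$. In (b), reflect so that $g'\ge0$. Then $\bar P(-y)\le\bar P(y)$ for $y>0$, so only the positive half-line matters. We have $y_0=\infty$ if $g''\ge0$. Otherwise $y_0=2|g'/g''|$ and $\bar P(y_0)=g'^2/(3|g''|)$. This gives $\Psi$.

\medskip\noindent{\bf Part (c).} Here $P^z_t=\shalf W_t^\top QW_t$. By symmetry suppose that $Q\ge0$. Then $B_-=0$, by Lemma~\ref{l:local}(i).

After division by $\nu$, the left side of (\ref{e:nu}) decreases strictly from $\infty$ to $m$, so there is exactly one positive root. Define the positive semidefinite matrix
\[
A=\tfrac1{16}\big((\nu^2I+16Q)^{1/2}-\nu I\big).
\]
Then $\shalf Q=\nu A+8A^2$, and (\ref{e:nu}) says that $4\operatorname{tr}A=\nu$. For $0<s\le\sqrt c$ put
\[
\phi(y)=c-2\big((s-y^\top Ay)^+\big)^2 .
\]
Where $y^\top Ay<s$,
\[
\shalf\nabla^2\phi=4s\operatorname{tr}A-y^\top\big(4(\operatorname{tr}A)A+8A^2\big)y=\nu s-\shalf y^\top Qy .
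\]
Elsewhere $\phi=c$ and $\shalf y^\top Qy\ge\nu s$.

With $s=\sqrt c$ and $O=\{y^\top Ay<s\}$, Lemma~\ref{l:barrier}(i) gives $B_+\le\nu\sqrt c$. With $s<\sqrt c$ and $O=\R^m$, Lemma~\ref{l:barrier}(ii) gives $B_+\ge\nu s$. Hence $B_+=\nu\sqrt c$.

\medskip\noindent{\bf Part (d).} Here $P^z_t=bt$. Suppose that $b>0$, so that $B_-=0$. Put $t_1=2\sqrt{c/b}$, and consider the quantity inside the expectation in (\ref{e:local}), namely $\shalf b\rho^2+2c\,\one_{\zeta<\tau}$.

If $\zeta=t_1$, it is at most $bt_1\rho$ on every path, because $\rho\le t_1$ and $2c=\shalf bt_1^2$. If $\tau=2t_1$, it is at least $bt_1\rho$ on every path: use the inequality of the arithmetic and geometric means when $\zeta<\tau$, and note that equality holds otherwise. Hence $B_+=bt_1=2\sqrt{bc}$. \qed

\end{document}
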